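# Complexity of Decentralized Control: A Sharp Threshold for Sparse Random Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon decentralized POMDPs are NEXP-complete in the worst case. Allen and Zilberstein asked whether typical problems are as hard. We answer this question for a family of sparse random two-agent problems. All tables are drawn independently at each stage, both agents see the state up to a constant number of possibilities, and each transition has about $|S|^\beta$ outcomes.

For $0<\beta<1/2$, almost every problem can be solved optimally in polynomial time. For $1/2<\beta<1$, with large enough constant numbers of hidden states, actions and observations, acting optimally on even an inverse-polynomial fraction of the problems is NEXP-hard under randomized reductions. In that range, the optimal value of 51% of the problems can be computed in exponential time if and only if EXP = NEXP. Both hardness results allow additive error $2^{-|S|^\delta}$, for any fixed $\delta>0$.

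## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), several agents share one reward, and each acts on its own observations. Bernstein et al. [2] proved the finite-horizon problem NEXP-complete, and Rabinovich et al. [3] extended the hardness to approximation. Strong independence assumptions lower the complexity [4], but Allen and Zilberstein [1] showed that slight relaxations restore it. All of these lower bounds use instances designed to be hard. Allen and Zilberstein therefore closed by posing average-case difficulty as an open problem.

We study problems in which nothing is designed. As in the usual generators of random MDPs [5], each state and joint action receives a random set of successors, random probabilities and a random reward. The sensors are random as well. The states are grouped into $N$ regions of constant size, the agents see the region, and the branching factor is of order $N^\beta$.

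We show that the complexity of optimal planning jumps from polynomial time to NEXP-hardness at $\beta=1/2$ (Theorems 3–5). The hard side requires at least three states per region and sufficiently large constant action and observation sets. The location of the threshold has a simple explanation. Uncertainty between two states of a region has about $N^{2\beta-1}$ ways to persist for one more stage. Below the threshold it always dies out quickly. Above it, the uncertainty can persist in so many ways that a given proof system for NEXP can be found inside an ordinary random problem, where every optimal policy must play it nearly optimally.

Random instances of classical planning have been analyzed through particular algorithms [6]. Worst-case to average-case reductions are known for algebraic problems [7] and for specially encoded exponential-time problems [8]. To our knowledge, ours are the first such reductions for randomly generated Dec-POMDPs.

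## 2 Basic definitions

Throughout, the integer $k$, the finite sets $A$ and $\Omega$, and the rational number $\beta\in(0,1)$ are fixed. Implied constants may depend on them.

**Definition 1** (Dec-POMDP with Regions). Two agents act in stages $t=1,\dots,N$. A state $s=(z,h)\in S$ consists of a *region* $z\in\{1,\dots,N\}$ and a *hidden state* $h\in\{0,\dots,k-1\}$. The initial state is uniform. At stage $t$:

- a joint action $a\in A^2$ earns reward $R_t(s,a)\in[0,1]$;
- the next state $s'$ is drawn from $P_t(s,a,\cdot)$;
- a pair of private observations in $\Omega^2$ is drawn from $O_t(a,s',\cdot)$.

Each agent sees the region at every stage, together with its own private observations. A *policy* maps each agent's observation histories to actions. We write $V(\mathcal D)$ for the greatest expected total reward in problem $\mathcal D$. A policy within $\varepsilon$ of the optimum is *$\varepsilon$-optimal*.

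This is a special case of the standard model, with the stage number included in the state.

**Definition 2** (Random Problem). Let $p=1/\lceil N^{1-\beta}\rceil$. A *random number* is a uniform multiple of $2^{-N}$ in $(0,1]$. The following choices are made independently at every stage $t$.

- Each triple $(s,a,s')$ is an *arc* with probability $p$, and each arc has a random number as its *weight*. The distribution $P_t(s,a,\cdot)$ is proportional to the weights.
- Each distribution $O_t(a,s',\cdot)$ is proportional to a list of $|\Omega|^2$ random numbers.
- Each reward $R_t(s,a)$ is a random number.

An event has *overwhelming probability* if it fails with probability $\exp(-N^{\Omega(1)})$. If a pair $(s,a)$ has no arc, the state stays where it is. With overwhelming probability there is no such pair.

Optimal policies may be too large to write down, so we ask only that they be executed.

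**Definition 3** (Planner). A *planner* is a deterministic procedure that takes a problem, an agent and an observation history of that agent, and returns an action. It thus defines a policy for each problem.

**Definition 4** (Situation). A *situation* at stage $t$ in region $z$ is a finitely supported measure $\mu$ on triples $(h,u_1,u_2)$, where $u_i$ is the private information of agent $i$. Its mass is $|\mu|$. Its value $W_t(\mu)$ is the greatest $\mu$-weighted reward from stage $t$ on, when agent $i$ may use $u_i$ and its later observations.

A *decision rule* $d$ maps each $u_i$ to an action of agent $i$. Let $R_t(\mu,d)$ be its $\mu$-weighted immediate reward. Let $\mu^{d,z'}$ be the resulting unnormalized situation in region $z'$, with the new private observations appended. Since both agents see $z'$, we have the common-information recursion [9]:

$$W_t(\mu)=\max_d\Big[R_t(\mu,d)+\sum_{z'}W_{t+1}(\mu^{d,z'})\Big].\tag{1}$$

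Let $V_t(s)$ be the optimal value from the known state $s$ at stage $t$, with $V_{N+1}=0$. If $\mu$ is concentrated on the state $s$, then

$$W_t(\mu)=|\mu|\,V_t(s).\tag{2}$$

Indeed, the agents may ignore $u_1,u_2$, and fixing $u_1,u_2$ turns any policy into a policy starting from $s$. Finally, $V(\mathcal D)$ is the sum of the values of the $N$ initial situations, one for each region.

## 3 Known worst-case results

We use two published theorems.

**Theorem 1** (Bernstein et al. [2]). *Deciding whether a Dec-POMDP with polynomially bounded horizon has value at least a given rational number is in NEXP.*

**Theorem 2** (Ben-Sasson and Viola [10]). *Fix a language in NEXP. From an input one can compute, in polynomial time, affine maps $q_1,\dots,q_J:\mathbb F_2^b\to\mathbb F_2^b$ and a 3CNF formula $\Psi$ on $J$ variables with the following property. Say that $\Pi:\mathbb F_2^b\to\{0,1\}$ is accepted at $y$ if $\Psi(\Pi(q_1y),\dots,\Pi(q_Jy))$ holds. For a yes-input, some $\Pi$ is accepted at every $y$. For a no-input, every $\Pi$ is accepted at no more than half of the $y$.*

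The maps in [10] are projections: each output bit is a constant, an input bit, or a negated input bit. We need only that they are affine.

## 4 Low branching leads to polynomial time

**Definition 5** (Clear and Crowded Pairs). A pair of regions $(z,z')$ is *clear* at stage $t$ if exactly one stage-$t$ arc leads from $z$ to $z'$, counting all hidden states and joint actions. It is *crowded* if at least two do.

After the process crosses a clear pair, both agents know the state.

**Theorem 3.** *Let $0<\beta<1/2$ and $c>0$. A polynomial-time algorithm computes the optimal value and an optimal policy of a random problem with probability $1-O(N^{-c})$.*

*Proof.* A pair is crowded with probability $O(p^2)$, independently at different stages. The expected number of region sequences that cross crowded pairs at $j$ consecutive stages is therefore at most

$$N\cdot N^{j+1}\cdot O(p^2)^j=N^2\cdot O(N^{2\beta-1})^j.$$

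For a large enough constant $j$, this is $O(N^{-c})$. Assume that no such sequence exists and that every $(s,a)$ has an arc.

Compute all $V_t(s)$ backward in $t$, and then the values of the initial situations. For each one, expand (1) across crowded pairs, and stop at clear pairs by using (2). The recursion has depth at most $j$ and branching $O(N)$, since private histories of bounded length admit only constantly many decision rules.

All values have a common denominator of polynomial length, namely $kN2^N$ times the product of all normalizing sums, written as integers. The computation thus takes polynomial time, and the maximizing rules form an optimal policy. □

## 5 High branching restores the full complexity

Fix a language in NEXP. Sections 5.1 and 5.2 turn its inputs into games whose referee remembers one bit. Sections 5.3 and 5.4 find these games inside random problems. Sections 5.5 and 5.6 prove the lower bounds.

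### 5.1 Shift systems are NEXP-hard

We begin with constraints on a de Bruijn graph, a familiar device in proof checking [11].

**Definition 6** (Shift System). Let $\Gamma=\{0,1\}^6$. A *shift system* consists of an integer $r\ge3$, in unary, and relations $Q_2,\dots,Q_m\subseteq\Gamma^2\times\{0,1\}^2$. Tables $F_1,\dots,F_m:\{0,1\}^r\to\Gamma$ form an *$\varepsilon$-solution* if, for each $i\ge2$,

$$(F_{i-1}(u\zeta),\,F_i(\zeta v),\,u,\,v)\in Q_i$$

for all but an $\varepsilon$ fraction of the triples $(u,\zeta,v)\in\{0,1\}\times\{0,1\}^{r-1}\times\{0,1\}$.

**Lemma 1.** *From an input one can compute in polynomial time a shift system and an inverse-polynomial $\varepsilon$. For a yes-input the system has a $0$-solution. For a no-input it has no $\varepsilon$-solution.*

*Proof.* Apply Theorem 2, padding $J$ to a power of two. Let $K$ be the number of clauses of $\Psi$.

*Step 1: tests that are spread out.* Let $U_j$ be the image of $q_j$. Call an ordered pair $(j,j')$ *close* if

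$$|U_{j'}|\le|U_j|\quad\text{and}\quad|U_j\cap U_{j'}|\ge|U_j|/(8J^2).$$

We test a table $g(j,y)$, intended to equal $\Pi(q_jy)$, in two ways.

- For each clause, test it on the relevant values $g(j,y)$, with $y$ uniform.
- For each close pair, test $g(j,y)=g(j',y')$, with $(y,y')$ uniform subject to $q_jy=q_{j'}y'$.

For a yes-input, the intended table always passes.

Conversely, suppose each test fails with probability at most $\varepsilon_1=1/(8(K+J^2))$. Define a random $\Pi$ as follows. For an address in some $U_j$, take the first smallest $U_{j'}$ containing it. Choose a uniform preimage $y'$ of the address under $q_{j'}$, and assign the value $g(j',y')$.

Fix $j$ and let $y$ be uniform. A close pair $(j,j')$ contributes at most $\varepsilon_1$ to the probability that $\Pi(q_jy)\ne g(j,y)$. Any other pair contributes at most $1/(8J^2)$. Hence $\Pi$ is rejected with probability at most $(K+J^2)\varepsilon_1+1/8=1/4$, and the input is a yes-input.

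*Step 2: bijections.* The domain of $g$ is $\mathbb F_2^{b'}$, where $b'=b+\log_2J$. Every test has the form $\Phi(g(T_1y),g(T_2y),g(T_3y))$ for a uniform $y\in\mathbb F_2^{2b}$. Each $T_i$ is affine, and by closeness its image has codimension at most $\kappa=\log_2(8J^3)$.

Put $r=2b+\kappa$, and write $x=(y,y^+)\in\mathbb F_2^r$. Adding a suitable linear function of $y^+$ makes $T_i$ surjective. It can then be completed to an affine bijection $\tau_i$ of $\mathbb F_2^r$ whose first $b'$ coordinates equal $T_iy$ whenever $y^+=0$. We impose these *checks* on a table $\hat g:\mathbb F_2^r\to\{0,1\}$:

- for each test, $y^+=0$ implies $\Phi(\hat g(\tau_1x),\hat g(\tau_2x),\hat g(\tau_3x))$;
- for each $i>b'$, $\hat g(x)=\hat g(x+e_i)$, where $e_i$ is the $i$th unit vector.

Suppose each check fails on at most an $\varepsilon_2$ fraction of the $x$. Resampling the last $r-b'$ coordinates one at a time shows that $\hat g$ is within distance $r\varepsilon_2$ of a function $g$ of the first $b'$ coordinates. This $g$ fails each test with probability at most $2^\kappa(3r+1)\varepsilon_2$. Choose $\varepsilon_2$ to make this equal to $\varepsilon_1$.

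*Step 3: shifts.* The six bits of a symbol are a master field (holding $\hat g$), three work fields, a guard, and a field called *last*. Every $Q_i$ requires the new *last* to equal $v$. For each other field, it has a rule of the form

> if $u=v+\psi(\text{old last})$, the new field equals its source,

where $\psi$ is $0$, $1$ or the identity. The source is normally the old value of the same field. It may also be the old master, the constant $1$, or the conjunction of the old guard with $v=0$. In addition, $Q_i$ may assert a predicate of the old symbol. For each $(\zeta,v)$, exactly one $u$ triggers a given rule when *last* is correct, so the rules define each table from the previous one.

Call $r$ consecutive steps a *sweep*. A sweep with $\psi=0$ throughout returns a field unchanged. Taking $\psi=1$ at its $i$th step composes the field with $x\mapsto x+e_i$. Taking the identity there composes it with $x\mapsto x+x_{i-1}e_i$, with cyclic indices.

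For distinct $i,j,l$, the map $x\mapsto x+x_le_i$ is the commutator of $x\mapsto x+x_je_i$ and $x\mapsto x+x_le_j$. By halving cyclic distances, we obtain each such map in $O(r^2)$ sweeps. Gaussian elimination then gives any affine bijection in polynomially many sweeps.

Perform the checks in turn. For each, first use a sweep with $\psi=0$ to copy the master into the work fields and compute the guard. The guard is $[y^+=0]$ for a check of the first kind and $1$ otherwise. Then apply the required bijections, and assert the check in a further sweep. A table $\hat g$ that passes all checks yields a $0$-solution.

Now compare an $\varepsilon$-solution with the exact computation started from the master of $F_1$. Each field is computed from at most one earlier field, through a bijection of the cube. Its error fraction therefore grows by at most $3\varepsilon$ per step: $2\varepsilon$ from violated rules and $\varepsilon$ from an incorrect *last*. So the initial master fails each check on at most a $(12m+1)\varepsilon$ fraction of points. Take $\varepsilon=\varepsilon_2/(12m+1)$. □

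### 5.2 One hidden flag is enough

**Definition 7** (Flag Game). Fix a directed graph $H$ on $A$ and an involution $\omega\mapsto\bar\omega$ of $\Omega$. A *flag game* $G$ consists of a length $L$, a weight $0<w\le1/L$, a distribution $\nu$ on $\Omega$, and distributions $\chi_1,\dots,\chi_L$ on $\Omega^2$. Symbols $\omega_1,\dots,\omega_L$ are drawn independently from $\nu$. Each agent receives a word and chooses one action.

- With probability $1/(1+Lw)$, the *flag* is $0$. Both agents receive $\omega_1\cdots\omega_L$, and they win if their actions are equal.
- For each $t$, with probability $w/(1+Lw)$, the flag rises to $1$ at cell $t$. A pair $(o_1,o_2)$ is drawn from $\chi_t$, and the agents receive
$$\omega_1\cdots\omega_{t-1}\,o_1\,\omega_{t+1}\cdots\omega_L\quad\text{and}\quad\omega_1\cdots\omega_{t-1}\,o_2\,\bar\omega_{t+1}\cdots\bar\omega_L.$$
They win if their actions form an edge of $H$.

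We write $\mathrm{val}(f,g)$ for the winning probability of strategies $f,g$, and $\mathrm{val}(G)$ for its maximum.

**Lemma 2.** *There are fixed $A,\Omega,H$ and an involution for which the following holds. From an input one can compute in polynomial time a flag game $G$ and an inverse-polynomial $\gamma$, with $\mathrm{val}(G)\ge1-\gamma$ for a yes-input and $\mathrm{val}(G)<1-3\gamma$ for a no-input.*

*Proof.* Take the system of Lemma 1, let $Q_1$ be the full relation, and put $L=m+r$.

*Step 1: pebbles and moves.* A *main symbol* consists of a data bit $x$, a link bit $y$, and either no pebble or one pebble of type $\mathsf A$, $\mathsf B$ or $\mathsf C$. The involution flips $y$. Words of $L$ main symbols will receive labels from a fixed set $\Sigma$. A label consists of:

- a *register* in $\Gamma$ and a *phase* in $\{0,\dots,6\}$;
- a bit *front* and three *start bits*;
- bits $\mathrm{link}_\alpha$ and $\mathrm{adj}_\alpha$ for $\alpha\in\{\mathsf A,\mathsf B\}$.

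A *move* at cell $t$ specifies an old symbol, a new symbol, a parity, and a relation on $\Sigma$. It applies to a *source* word that has the old symbol at $t$. The *result* has the new symbol there, and if the move is odd, all later link bits are flipped. The move requires the labels of source and result to be in the relation. This requirement is imposed only when at most two pebbles lie outside cell $t$.

The pebbles are meant to follow the *run* below, for rounds $i=1,\dots,m$. It begins at phase 2 of round 1 and ends at phase 4 of round $m$.

| Phase | Placement in round $i$ | Move to the next phase |
|---|---|---|
| 1 | $\mathsf A$ at $i$, $\mathsf B$ at $i+r$ | put $\mathsf C$ on an empty cell |
| 2 | $\mathsf A$ at $i$, $\mathsf C$ at $i+1$, $\mathsf B$ at $i+r$ | remove $\mathsf A$, and set that cell's data bit to either value |
| 3 | $\mathsf C$ at $i+1$, $\mathsf B$ at $i+r$ | change $\mathsf C$ to $\mathsf A$ |
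| 4 | $\mathsf A$ at $i+1$, $\mathsf B$ at $i+r$ | put $\mathsf C$ on an empty cell, and set its data bit to either value |
| 5 | $\mathsf A$ at $i+1$, $\mathsf B$ at $i+r$, $\mathsf C$ at $i+r+1$ | remove $\mathsf B$ |
| 6 | $\mathsf A$ at $i+1$, $\mathsf C$ at $i+r+1$ | change $\mathsf C$ to $\mathsf B$ |

There are three groups of moves.

(a) The moves in the table are even. They are present at every cell, except that the phase-2 move is present only at cells $t\le m$. Each requires that, if the source has the listed phase, the result has the next phase and the same register, with these modifications:

- In phase 1 the requirement applies only if the result has $\mathrm{adj}_{\mathsf A}=1$.
- In phase 4 it applies only if the result has $\mathrm{adj}_{\mathsf B}=1$.
- In phase 2, equality of registers is replaced by $(\text{old register},\text{new register},\text{old data bit},\text{old front})\in Q_t$.

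(b) Even moves that change nothing impose conditions on a single label. At a cell holding $\mathsf B$, phase 2 implies that *front* is that cell's data bit. The three start bits must be $1$ when, respectively, cell $1$ holds $\mathsf A$, cell $2$ holds $\mathsf C$, and cell $r+1$ holds $\mathsf B$. These moves also require phase 2 whenever all three start bits are $1$.

(c) Odd moves detect adjacency, for $\alpha\in\{\mathsf A,\mathsf B\}$. At a cell $t<L$ holding $\alpha$, the odd move that keeps the symbol must change $\mathrm{link}_\alpha$. At a cell $t>1$ holding $\mathsf C$, consider the odd move that also flips $y_t$. If it changes $\mathrm{link}_\alpha$, the source must have $\mathrm{adj}_\alpha=1$.

*Step 2: the moves express the shift system.* Given a $0$-solution, label words as follows. Set the start bits truthfully. Let $\mathrm{adj}_\alpha$ say whether some $\alpha$ is immediately followed by a $\mathsf C$. Let $\mathrm{link}_\alpha$ be the sum, modulo 2, of $y_t+y_{t+1}$ over the cells $t<L$ holding $\alpha$.

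Placements outside the run get phase 0. Those in the run get their own phase and, in phase 2, the correct *front*. In round $i$ the register is $F_{i-1}(x_i\cdots x_{i+r-1})$ in phases 1–2 and $F_i(x_{i+1}\cdots x_{i+r})$ in phases 3–6, with $F_0$ arbitrary.

Groups (a) and (b) are then satisfied. For (b), note that a word with at most three pebbles and all start bits true has exactly the initial placement. Among the sums of neighboring link bits, the first move in (c) changes only $y_t+y_{t+1}$, and the second only $y_{t-1}+y_t$. So (c) is satisfied too.

Conversely, call a labeling *$\varepsilon'$-good* if, for every move and every placement of at most two pebbles outside its cell, the move fails on at most an $\varepsilon'$ fraction of the settings of the other cells' bits. Consider such a labeling.

When $\alpha$ is immediately followed by $\mathsf C$, the two moves in (c) have the same result, so together they force $\mathrm{adj}_\alpha=1$. Group (b) starts the run, and group (a) continues it through moves that leave all bits unchanged. Thus each placement in the run has the correct phase on all but an $O(m\varepsilon')$ fraction of bit settings.

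Choose uniform strings $x,y\in\{0,1\}^L$. Let $F_i(\zeta')$ be the register at the phase-3 placement of round $i$, with bits $(x,y)$ except that $x_{i+1}\cdots x_{i+r}$ is replaced by $\zeta'$.

For $i\ge2$ and uniform $(u,\zeta,v)$, start at the word defining $F_{i-1}(u\zeta)$ and follow the run for six moves. Write $v$ in cell $i+r$ when $\mathsf C$ is put there, and restore the original $x_i$ when $\mathsf A$ is removed from cell $i$. We arrive at the word defining $F_i(\zeta v)$, and every word on the way has uniform bits. So $Q_i$ fails with probability $O(m\varepsilon')$.

Summing over $i$, some $(x,y)$ gives an $O(m^2\varepsilon')$-solution. Hence, for a suitable inverse-polynomial $\varepsilon'$, a no-input has no $\varepsilon'$-good labeling.

*Step 3: a single relation.* The referee cannot remember which move it made. We encode that information in rigid gadgets, a standard technique for graph homomorphisms [12].

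The *kind* of a move is its parity together with its relation. Assign the finitely many kinds distinct even lengths $n\ge18$, none dividing another. The *gadget* of a kind, with terminals $e,e'$, consists of a directed cycle $c_0,\dots,c_{n-1}$ and the edges

$$e\to c_0,\qquad e\to c_2,\qquad e'\to c_j,\qquad e'\to c_{j+4},$$

where $j=7$ for an odd kind and $j=8$ for an even kind. Build $H$ from the vertex set $\Sigma$ by attaching one gadget for each kind and each pair in its relation. Let $A$ be the vertex set of $H$.

Every homomorphism from a gadget to $H$ sends the terminals to a pair in the gadget's relation. Indeed, vertices of $\Sigma$ have no incoming edges, so the cycle maps onto a cycle of $H$ whose length divides $n$. That cycle has the same kind, and the map is a rotation. Cycle vertices have out-degree one, so both terminals map into $\Sigma$. Among the positions $0,2,j,j+4$, only $0$ and $2$ differ by two, so the rotation is trivial. The terminals therefore map to the pair to which the cycle is attached.

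Apart from its cell, a move ranges over a fixed finite set. Give each possible move a gadget whose terminals are its old and new symbols and whose cycle consists of fresh *cycle symbols*. The involution fixes these. Let $\Omega$ consist of the main and cycle symbols, and let $\chi_t$ be uniform on the gadget edges of the moves at cell $t$.

Given a move at $t$ and a source word, *lift* its gadget to words. The terminals become the source and the result. The vertex $c_i$ becomes the source with $c_i$ in cell $t$, and with later link bits flipped exactly when $i$ is even. Each lifted edge is a pair of words that the agents can receive when the flag rises at $t$.

*Step 4: probabilities.* Let $\theta\le1/(2|\Omega|L)$. Under $\nu$, each pebbled symbol has probability $\theta$, each cycle symbol has probability $\theta^3$, and the four empty symbols share the rest equally. Put $w=\theta^4$.

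For a yes-input, both agents use the labeling of Step 2 on main words. A lifted cycle word with at most two pebbles determines its move, source and result. On such a word, the agents play the corresponding vertex of the gadget attached to the two labels. They can lose only if the flag rises and the other cells contain a cycle symbol or at least three pebbles. This has probability at most $\gamma:=CL^4\theta^7$, for an absolute constant $C$.

Conversely, suppose $(f,g)$ loses with probability at most $3\gamma$. Fix a cell $t$ and a placement of at most two pebbles outside it, with no cycle symbols there.

- This placement, flag 0 and any given symbol at $t$ together have probability $\Omega(\theta^5)$. So $f\ne g$ on an $O(L^4\theta^2)$ fraction of the remaining bit settings.
- This placement, a flag rising at $t$ and any given edge in the support of $\chi_t$ together have probability $\Omega(\theta^6)$. So the agents lose on an $O(L^4\theta)$ fraction of the bit settings.

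Thus $f$ is a homomorphism on the lifted gadget for all but an $O(L^4\theta)$ fraction of the sources. Replace any value of $f$ outside $\Sigma$ on a main word by an arbitrary label. The resulting labeling is $O(L^4\theta)$-good. For a small enough inverse-polynomial $\theta$, the input must be a yes-input. □

The lemma extends to all larger $A$ and $\Omega$, by adding isolated vertices and symbols of probability zero.

**Standing assumptions.** For the rest of Section 5, $1/2<\beta<1$, $k\ge3$, and $|A|$ and $|\Omega|$ are at least the absolute constants of Lemma 2. We write $\sigma=2\beta-1$ and take $N$ large.

### 5.3 Random problems are flat

In a random problem, actions affect the dynamics, so the agents might use them to signal. We show that any such gain is small. Let $\bar V_t$ be the average of $V_t(s)$ over all states.

**Definition 8** (Flatness). A problem is *$\xi$-flat* if, for all $t,s,a$:

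1. the total weight leaving $(s,a)$ is $(1\pm N^{-1/5})\,kNp/2$;
2. the transition from $(s,a)$ crosses a crowded pair with probability at most $\xi$;
3. $\big|\sum_{s'}P_t(s,a,s')V_{t+1}(s')-\bar V_{t+1}\big|\le\xi$.

Call a policy *regular* if, after crossing a clear pair, it follows a fixed optimal policy for the revealed state and stage. By (2), making a policy regular does not lower its value. It also leaves the first decision rule unchanged. By backward induction, we take the fixed optimal policies to be regular themselves.

**Lemma 3.** *(a) Let a problem be $\xi$-flat, with $\xi\le1/100$. Under a regular policy, whatever the state, private information and joint action at stage $t$, the expected reward from stage $t+1$ on is within $3\xi$ of $\bar V_{t+1}$.*

*(b) With overwhelming probability, a random problem is $\xi$-flat for $\xi=N^{-(1-\beta)/2}$.*

*Proof.* (a) Use backward induction, the case $t=N$ being trivial. By the claim at stage $t+1$, all values of regular policies from that stage lie in one interval of length $1+6\xi\le2$. These values include every $V_{t+1}(s')$. The continuation value at $s'$ is therefore exactly $V_{t+1}(s')$ after a clear pair, and within $2$ of it after a crowded pair. Conditions 2 and 3 give total error at most $2\xi+\xi$. Note that the bound on the range of $V_{t+1}$ used flatness only at stages after $t$.

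(b) Condition 1 follows from Chernoff's bound, since $\beta>2/5$. The number of crowded pairs leaving a region is binomial with mean $\Theta(N^\sigma)$, so it is $O(N^\sigma)$ with overwhelming probability. These pairs carry transition probability $O(N^{\sigma-\beta})=O(N^{\beta-1})\le\xi$.

For condition 3, expose the stages backward. If the later stages are flat, then $V_{t+1}$ has range at most $2$, and it is independent of stage $t$. Consider

$$\sum_{s'}\mathrm{weight}(s,a,s')\,\big(V_{t+1}(s')-\bar V_{t+1}\big),$$

where absent arcs have weight zero. This sum has independent bounded terms, mean zero and variance $O(N^\beta)$. By Bernstein's inequality, its absolute value exceeds $\xi kNp/4$ with probability $\exp(-\Omega(\xi^2N^\beta))=\exp(-\Omega(N^\sigma))$. A union bound finishes the proof. □

Fix a joint action $a^*$, and use the same symbol for the constant decision rule that plays it.

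**Lemma 4.** *Let a problem be $\xi$-flat, with $\xi\le1/100$. Suppose that at stage $t$, throughout region $z$, the joint action $a^*$ earns at least $3/4$ and every other joint action earns at most $1/4$. Then $a^*$ attains the maximum in (1) for every situation $\mu$ there. If a policy is $\varepsilon$-optimal for $\mu$, its continuation is $5N\varepsilon$-optimal for every $\mu^{a^*,z'}$.*

*Proof.* Let $m$ be the mass on which the policy does not play $a^*$. Make the policy regular, and then replace its first rule by $a^*$. By Lemma 3, the replacement gains at least $1/2-6\xi\ge1/4$ per unit of that mass. It changes nothing elsewhere. Hence $m\le4\varepsilon$.

Making the same replacement in the original policy costs at most $Nm$, and so gives a $5N\varepsilon$-optimal policy. Taking $\varepsilon=0$ proves the first claim. The loss of the modified policy is then the sum of its nonnegative losses on the situations $\mu^{a^*,z'}$, which proves the second. □

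### 5.4 Random problems contain flag games

We write a flag game $G$ as a *script* on the hidden states $0,1,2$. "Idle" means that both agents receive one fixed observation.

| Step | Arcs (weight 1 unless stated) | Observations on arrival |
|---|---|---|
| start | $0\to0$ | idle |
| ask $i$ | $0\to0$, $1\to1$, and $0\to2$ with weight $w$ | $(\omega,\omega)$ in $0$ and $(\omega,\bar\omega)$ in $1$, with $\omega\sim\nu$; a draw from $\chi_i$ in $2$ |
| merge | $0\to0$, $1\to1$, $2\to1$ | idle |
| wait | $0\to0$, $1\to1$ | idle |

The script begins with a start step. For each $i=1,\dots,L$, it continues with ask $i$, one merge, and $\lceil2/\sigma\rceil$ waits. Let $\ell-1=O(L)$ be the number of steps. The weighted paths of the script have total mass $1+Lw$. After normalization, they generate exactly the words and the flag of $G$.

At stages before $\ell$, the *target reward* is $1$ for $a^*$ and $0$ for every other joint action, in every hidden state. At stage $\ell$, the target reward in hidden states $0$ and $1$ is the indicator of winning $G$ with that flag.

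Let $\eta=2^{-\lceil c_0\log_2N\rceil}$, for a small rational $c_0>0$ chosen below. Divide $(0,1]$ into *bins* $(j\eta,(j+1)\eta]$. A number *matches* a target if the closure of its bin contains the target. A random number matches a given target with probability at least $\eta$. The *coarse data* of a problem are its arcs and the bins of all its random numbers.

**Definition 9** (Copy). A *copy* of $G$ is a sequence of regions $z_1,\dots,z_\ell$ such that:

- for $t<\ell$, the stage-$t$ arcs from $z_t$ to $z_{t+1}$ are exactly those of step $t$, all under $a^*$, and their weights match;
- at the heads $s'$ of these arcs, the numbers defining $O_t(a^*,s',\cdot)$ match the script's probabilities;
- for $t\le\ell$, the stage-$t$ rewards in $z_t$ match their targets.

Being a copy depends only on the coarse data. Finding one is a reachability problem in a layered graph, so it takes polynomial time.

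**Lemma 5.** *If $c_0$ is small enough, then for each flag game with $\ell\le N$, a random problem contains a copy with overwhelming probability.*

*Proof.* Each stage involves at most a constant number $C_0$ of matches. Choose $c_0\le\min\{\sigma/(8C_0),\,1/5,\,(1-\beta)/2\}$.

Let $X_t$ be the set of regions that end a partial copy $z_1,\dots,z_t$, and put $M=N^{1-\sigma/4}$. With overwhelming probability, $|X_1|\ge M$.

Suppose $|X_t|\ge x$ and step $t$ has $e$ arcs. Given $X_t$, the events $z'\in X_{t+1}$ are independent, because they involve disjoint sets of unexposed choices. Each has probability $\Omega(\eta^{C_0}\min\{1,xp^e\})$. By Chernoff's bound,

$$|X_{t+1}|\ge M\min\{1,\ xN^{e(\sigma-1)/2}\}$$

with overwhelming probability, provided the right side is at least $N^{\sigma/2}$.

The start step preserves the bound $M$. From $M$, an ask step leaves at least $\min\{M,N^{1/2+\sigma}\}$ regions. The following merge leaves at least $\min\{M,N^{1/2+\sigma},N^{9\sigma/4}\}\ge N^{\sigma/2}$. Each wait takes a bound $x$ to $\min\{M,xN^{3\sigma/4}\}$, so the waits restore $M$. A union bound over the stages shows that $X_\ell$ is nonempty. □

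Given a copy, let $\mu_1$ be the initial situation in $z_1$, and let $\mu_{t+1}=\mu_t^{a^*,z_{t+1}}$. A decision rule for $\mu_\ell$ gives strategies $(f,g)$ for $G$: each agent inserts idle observations into its word and applies the rule. Every pair of strategies arises in this way. From now on, $\xi=N^{-(1-\beta)/2}$, so that $\xi=O(\eta)$.

**Lemma 6.** *Consider a copy in a $\xi$-flat problem, with $\ell\eta$ below a small constant. Then $|\mu_\ell|\ge N^{-\ell-1}$ and*

$$W_\ell(\mu_\ell)/|\mu_\ell|=\mathrm{val}(G)+\bar V_{\ell+1}\pm O(\ell\eta).\tag{3}$$

*The first rule of an $\varepsilon$-optimal policy for $\mu_\ell$ gives strategies with $\mathrm{val}(f,g)\ge\mathrm{val}(G)-O(\ell\eta)-\varepsilon/|\mu_\ell|$.*

*Proof.* Multiply the joint transition and observation kernel from $z_t$ to $z_{t+1}$ by $kNp/2$. By flatness and matching, each row is then within $O(\eta)$ of the script's row in $\ell_1$ norm. Any product of consecutive kernels of either sort has norm at most $(1+w)^L(1+O(\eta))^\ell=O(1)$.

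Replacing the kernels one at a time shows that $kN(kNp/2)^{\ell-1}\mu_\ell$ is within $O(\ell\eta)$ of the script's measure. This gives the bound on the mass. It also gives $R_\ell(\mu_\ell,d)/|\mu_\ell|=\mathrm{val}(f,g)\pm O(\ell\eta)$ for every rule $d$.

By Lemma 3, the best continuation after any rule is worth $\bar V_{\ell+1}\pm3\xi$ per unit mass. Both remaining claims follow from (1). □

### 5.5 Optimal policies are NEXP-hard on average

**Theorem 4.** *Let $1/2<\beta<1$ and $k\ge3$, and let $|A|$ and $|\Omega|$ be sufficiently large constants. Fix $c,\delta>0$. Suppose that, for all large $N$, a planner's policy is $2^{-N^\delta}$-optimal on a random problem with probability at least $N^{-c}$. Then every language in NEXP is decidable in randomized polynomial time with the planner as an oracle. If the planner runs in time $2^{\mathrm{poly}(N)}$, then EXP = NEXP.*

*Proof.* We may assume $\delta\le1/2$. Given an input, build $G$ and $\gamma$ by Lemma 2. Take $N$ to be a large enough polynomial in the input length that $\ell\le N^{\delta/2}$ and $\ell\eta=o(\gamma)$.

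Draw a random problem and search for a copy. If there is one, the planner's actions at stage $\ell$, after the regions $z_1,\dots,z_\ell$, define strategies $(f,g)$. Estimate $\mathrm{val}(f,g)$ to within $\gamma/4$ by sampling, with exponentially small failure probability. Repeat this trial $\lceil N^{c+1}\rceil$ times, and accept if some estimate is at least $1-2\gamma$.

For a no-input, all strategies have value below $1-3\gamma$, so we reject with high probability.

For a yes-input, with probability at least $N^{-c}/2$ the problem is flat, contains a copy, and is solved by the planner. The planner's policy is then $2^{-N^\delta}$-optimal for $\mu_1$. By Lemma 4, its continuation is $(5N)^\ell2^{-N^\delta}$-optimal for $\mu_\ell$. Lemma 6 gives

$$\mathrm{val}(f,g)\ge1-\gamma-O(\ell\eta)-N^{O(\ell)}2^{-N^\delta}\ge1-\tfrac32\gamma.$$

So some trial accepts with high probability.

For the last statement, run the reduction on every sequence of coin tosses. □

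### 5.6 Optimal values are hard on average

Theorem 4 questions the policy about histories chosen by the reduction. We now show that the single number $V(\mathcal D)$ is hard as well. The argument follows the idea of random self-reduction [7]. Although the value is not a polynomial in the tables, it has a weaker form that suffices.

**Definition 10** (Triangular Function). A function $F_1$ of $\lambda\in\{1,\dots,N\}^{\ell-1}$ is *triangular* if there are functions $F_t$ of $\lambda_t,\dots,\lambda_{\ell-1}$ and functions $B_t$ such that

$$F_t=B_t(\lambda_{t+1},\dots,\lambda_{\ell-1})+\lambda_tF_{t+1}\qquad(1\le t<\ell).$$

The constant $F_\ell$ is its *leading coefficient*. Its *coefficients* are $F_\ell$ and all values of the $B_t$.

**Lemma 7.** *A triangular function satisfies $|F_1|\ge2^{-\ell}|F_\ell|$ on all but an $\ell/N$ fraction of its domain.*

*Proof.* With the later variables fixed, $|F_t|<|F_{t+1}|/2$ for at most one integer $\lambda_t$. Take a union bound over $t$. □

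**Theorem 5.** *Let $1/2<\beta<1$ and $k\ge3$, and let $|A|$ and $|\Omega|$ be sufficiently large constants. Fix $\delta>0$. The following are equivalent.*

1. *Some algorithm running in time $2^{\mathrm{poly}(N)}$ computes $V(\mathcal D)$ to within $2^{-N^\delta}$ with probability at least $0.51$ over the random problem, for all large $N$.*
2. *EXP = NEXP.*

*Proof.* The second statement implies the first by Theorem 1 and binary search. For the converse, assume $\delta\le1/2$ and choose $G$, $\gamma$ and $N$ as in Theorem 4. Put $\rho=N^{-6}$ and $\varepsilon=2^{-\lfloor N^\delta\rfloor}$.

*Step 1: nearby problems.* Given $\mathcal D$, take its lexicographically first copy. For each $t<\ell$ and each tail $h$ of an arc of step $t$, choose a *spare arc*. This is the first arc from $((z_t,h),a^*)$ that lies in a clear pair, does not enter $z_{t+1}$, and has weight at most $1/2$. Call its head $s_{t,h}$.

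For each $(t,s,a)$, the number of arcs of weight at most $1/2$ in clear pairs is binomial with mean $\Theta(N^\beta)$. So spare arcs exist with overwhelming probability. All these choices depend only on the coarse data.

Define $\mathcal D(\lambda)$ by multiplying the weights of the copy's stage-$t$ arcs by $1-\rho\lambda_t$, for each $t<\ell$. The removed weight is added to the spare arc with the same tail, so total weights do not change. Each $V_t(s)$ changes by $O(\ell\rho N^2)=O(N^{-3})$. Hence, if $\mathcal D$ is $\xi$-flat, every $\mathcal D(\lambda)$ is $2\xi$-flat.

*Step 2: the value is triangular.* Suppose $\mathcal D$ is flat. A superscript $\lambda$ will denote values in $\mathcal D(\lambda)$, while the situations $\mu_t$ remain those of $\mathcal D$. Let $m_{t,h}$ be the part of the mass $|\mu_{t+1}|$ that comes from hidden state $h$. Put

$$Y_t=W_t^\lambda(\mu_t),\qquad Z_{t+1}=\sum_hm_{t,h}V_{t+1}^\lambda(s_{t,h}),\qquad Z_1=Y_1-V(\mathcal D(\lambda)).$$

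The variable $\lambda_t$ affects only arcs leaving $z_t$ at stage $t$, and $Z_t$ is a combination of stage-$t$ values in other regions. So $Z_t$ depends only on $\lambda_{t+1},\dots,\lambda_{\ell-1}$.

By Lemma 4, the rule $a^*$ is optimal for $\mu_t$, for every $\lambda$. In (1), the perturbation scales the term for $z_{t+1}$ by $1-\rho\lambda_t$. It also adds mass $\rho\lambda_tm_{t,h}$ at each revealed state $s_{t,h}$. By (2),

$$Y_t=(\text{a function of }\lambda_{t+1},\dots,\lambda_{\ell-1})-\rho\lambda_t\,(Y_{t+1}-Z_{t+1}).$$

Thus $F_1=V(\mathcal D(\lambda))$ is triangular, with $F_t=(-\rho)^{t-1}(Y_t-Z_t)$. Since $|F_t|\le N$, all coefficients have absolute value at most $N+N^2$.

By Lemma 3, $V_\ell(s)=\max_aR_\ell(s,a)+\bar V_{\ell+1}\pm3\xi$. The unknown quantity $\bar V_{\ell+1}$ therefore cancels against the same term in (3), and

$$F_\ell=(-\rho)^{\ell-1}|\mu_\ell|\,\big(\mathrm{val}(G)-\bar r\pm O(\ell\eta)\big),\qquad \bar r=\sum_h\frac{m_{\ell-1,h}}{|\mu_\ell|}\max_aR_\ell(s_{\ell-1,h},a).$$

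The *cutoff* $(-\rho)^{\ell-1}|\mu_\ell|(1-2\gamma-\bar r)$ is computable from $\mathcal D$. For a yes-input, $F_\ell$ lies on a known side of it, which we call the *yes side*. For a no-input it lies on the other side. In both cases its distance from the cutoff is at least $\Delta=N^{-7\ell}$.

*Step 3: nearby problems look random.* Let $\widetilde{\mathcal D}(\lambda)$ be defined like $\mathcal D(\lambda)$, with each transferred weight rounded down to a multiple of $2^{-N}$. For flat $\mathcal D$, this changes the value by less than $\varepsilon$. If the copy or a spare arc is missing, put $\widetilde{\mathcal D}(\lambda)=\mathcal D$.

Fix $\lambda$ and condition on the coarse data. The $O(\ell)$ affected weights are independent and uniform in their bins. On a copy weight, the perturbation is a nondecreasing map that skips no grid point and moves each point by at most $\rho N$. Its output is therefore within total variation distance $O(\rho N/\eta)$ of uniform on the bin. Given the copy weights, each spare weight is translated by $O(\rho N)$, which gives the same bound.

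So the law of $\widetilde{\mathcal D}(\lambda)$ is within $O(\ell\rho N/\eta)=o(1)$ of the law of a random problem. Let $\mathrm{succ}(\mathcal D)$ be the fraction of $\lambda$ for which the algorithm succeeds on $\widetilde{\mathcal D}(\lambda)$. Then $\mathbb E\,\mathrm{succ}(\mathcal D)\ge0.51-o(1)$.

*Step 4: decoding.* Let $E(\lambda)$ be the algorithm's output on $\widetilde{\mathcal D}(\lambda)$, and put $\tau=2N^\ell\varepsilon$. A *candidate* is a triangular function whose coefficients lie in $\varepsilon\mathbb Z\cap[-2N^2,2N^2]$ and whose leading coefficient is on the yes side. The *score* of $\mathcal D$ is the largest fraction of the $\lambda$ on which a single candidate is within $\tau$ of $E$. It is zero if there is no candidate, or if the copy or a spare arc is missing.

Suppose $\mathcal D$ is flat and has a copy and spare arcs.

- For a yes-input, rounding the true coefficients gives a candidate within $N^\ell\varepsilon$ of $F_1$. The score is therefore at least $\mathrm{succ}(\mathcal D)$.
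- For a no-input, the difference between a candidate and $F_1$ is triangular, with leading coefficient at least $\Delta$ in absolute value. Since $2^{-\ell}\Delta>2\tau$, Lemma 7 bounds the score by $1-\mathrm{succ}(\mathcal D)+\ell/N$.

The expected score is thus above $1/2$ for a yes-input and below $1/2$ for a no-input.

It remains to compute the score. Let $\alpha_t(\lambda_{\ge t},y)$ be the best fraction of agreement over $\lambda_1,\dots,\lambda_{t-1}$, given that the candidate's $t$th function takes the value $y$ at $\lambda_{\ge t}$. Coefficients at different suffixes can be chosen independently, so

$$\alpha_1(\lambda,y)=\mathbf 1\big[|E(\lambda)-y|\le\tau\big],\qquad \alpha_{t+1}(\lambda_{>t},y)=\max_B\frac1N\sum_{\lambda_t=1}^N\alpha_t(\lambda_{\ge t},\,B+\lambda_ty),$$

where $B$ ranges over the coefficient grid. The score is the maximum of $\alpha_\ell(y)$ over grid points $y$ on the yes side.

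Only $2^{\mathrm{poly}(N)}$ arguments occur in this recursion, and there are only $2^{\mathrm{poly}(N)}$ problems $\mathcal D$. The expected score can therefore be computed in deterministic exponential time. This decides the language. □

### 5.7 Discussion of the results

The hard problems are close to fully observable. At each stage, the next state is revealed to both agents with probability $1-O(N^{\beta-1})$, and it is never uncertain among more than $k$ possibilities. Allen and Zilberstein [1] found that slight interaction suffices for worst-case hardness. In our family, slight uncertainty suffices for average-case hardness.

Like the theorems of [1, 2], our lower bounds concern optimal or extremely accurate solutions, and some such restriction is necessary. Consider the policy that maximizes immediate reward whenever the state has just been revealed. Let $\bar r_t$ be the average of $\max_aR_t(s,a)$ over states. Lemma 3 gives $V(\mathcal D)\le\bar V_1\le\sum_t(\bar r_t+3\xi)$. The concentration argument in that lemma, applied to $\max_aR_t(\cdot,a)$, shows that this policy earns at least $\bar r_t-2\xi$ at each stage $t\ge2$. With overwhelming probability, it therefore obtains a $1-O(\xi)$ fraction of the optimum. Good heuristic performance on random problems is thus compatible with NEXP-hardness of solving the same problems optimally.

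## 6 Conclusions

For the sparse random Dec-POMDPs defined here, the average-case complexity of optimal planning changes where the branching factor passes the square root of the number of states. Below that exponent, polynomial time suffices on almost every problem. Above it, for $\beta<1$ and sufficiently large constant alphabets, optimal planning is NEXP-hard even on a small fraction of the problems.

Our proofs use tables that are independent across stages and regions that both agents observe, and the alphabets of Lemma 2 are large. They do not cover the critical exponent $\beta=1/2$, the dense case $\beta=1$, or stationary tables. These cases remain open, as do random versions of the jointly observable subclasses studied in [1].
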